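\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\var}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\near}{\textup{\textsc{near}}}
\newcommand{\ER}{\exists\R}
\newcommand{\AR}{\forall\R}
\newcommand{\EAR}{\exists\forall\R}
\newcommand{\impl}{\longrightarrow}

\title{\textbf{\Large Algebraic safety and semialgebraic invariance\\ for polynomial ODEs are $\AR$-complete}}
\author{Claude}
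\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a polynomial vector field in $N$ variables. An algebraic safety assertion $\psi\impl[F]\,\phi$ states that all trajectories from the real variety $\psi$ lie in the real variety $\phi$. The known complete methods for such assertions, and for the invariance of semialgebraic sets, inspect a sequence of Lie derivatives that can be exponentially long in $N$. We prove that vanishing to any order along a trajectory can be certified from the first $N$ Lie derivatives alone, evaluated at $N+1$ nearby complex points. For polynomials with integer coefficients, written out or given by arithmetic circuits, this yields a polynomial time translation of both problems into universal sentences of real arithmetic. Both are therefore complete for the class $\AR$, when $N$ is part of the input. A universal formula for the weakest precondition of a variety is computable in polynomial time. Deciding whether the conservation laws in a linear template have dimension at least $k$ is $\AR$-complete, and deciding whether a semialgebraic template contains an invariant proving safety is $\EAR$-complete. More generally, atoms giving the sign of a polynomial just after time $0$ can be eliminated from prenex real sentences in polynomial time, without adding a quantifier alternation.
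\end{abstract}

\noindent\textbf{Keywords}: Ordinary differential equations, safety assertions, invariants, weakest preconditions, existential theory of the reals.

\section{Introduction}
Deductive verification of continuous and hybrid systems relies on two tests that can be carried out exactly, without solving the underlying ordinary differential equations (ODEs). The first is the validity of an assertion $\psi\impl[F]\,\phi$, where $F$ is a polynomial vector field and $\psi,\phi$ are algebraic varieties \cite{GP,Bor}. The second is the invariance of a semialgebraic set \cite{LZZ,PT,GS}. Both are decided by taking Lie derivatives until an ascending chain of ideals stabilizes, and then solving a problem of real algebra about the polynomials obtained. Boreale \cite{Bor} extended this approach to the computation of weakest preconditions, and of all conservation laws in a template that are implied by a precondition. He observed that the cost of his algorithm is hard to determine, and that its completeness depends on the expensive computation of a real radical.

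The first source of cost is the number of derivatives. For $N$ variables and degree $d$, Novikov and Yakovenko \cite{NY} bound the length of the chain by $d^{N^{O(N^2)}}$. If only zero sets matter, an estimate of Gabrielov \cite{Gab} lowers this to a single exponential. That much is unavoidable: even for a quadratic field, the first nonzero derivative at the initial state can have order $2^N-1$. The usual verification conditions are thus exponentially long before any real arithmetic is attempted. It is natural to ask whether the differential equation really makes these problems harder than their static counterparts, such as the inclusion $\psi\subseteq\phi$.

We show that, up to polynomial time reductions, it does not. For inputs with integer coefficients, algebraic safety and semialgebraic invariance reduce to the validity of one universal sentence over the reals. Both problems are then $\AR$-complete. The lower bounds are immediate, and the contribution lies in the upper bounds. We also construct a universal formula of polynomial size for the weakest precondition, and determine the complexity of two template problems, with no use of real radicals. For a single rational initial state, safety falls in $\ER\cap\AR$. This is the zero test for solutions of polynomial initial value problems, for which \cite{Cle} gives doubly exponential time.

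The idea is to replace many derivatives at one point by few derivatives near that point. To certify that a polynomial $q$ vanishes to order $m$ along a trajectory, we consider the complex points at which the $j$-th Lie derivative of $q$ has modulus at most $\eps^{m-j}$, for $j\le N$ only. We prove that $q$ vanishes to order $m$ exactly when this set, suitably rescaled, keeps its full dimension near the initial state as $\eps\to0$. The order $m$ now appears only as an exponent, so it can be written in binary. Full dimension, in turn, can be witnessed by $N+1$ points.

We do not compute the full strongest postcondition, with no template given. That problem, also posed in \cite{Bor}, is left open here. Earlier work, including the sources of the tools we borrow, is discussed in the last section.

\paragraph{Structure of the paper} Section \ref{sec:prel} fixes notation and recalls the results we cite. Section \ref{sec:prob} states the problems. Section \ref{sec:thick} proves that $N$ derivatives suffice, and Section \ref{sec:comp} turns this fact into a polynomial time translation. Algebraic and semialgebraic applications follow in Sections \ref{sec:alg} and \ref{sec:semi}. Section \ref{sec:disc} discusses the scope of the results and Section \ref{sec:concl} reviews related work. Two auxiliary proofs are given in the appendices.

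\section{Preliminaries}\label{sec:prel}

\paragraph{Polynomial ODEs and Lie derivatives}
Let $\xx=(x_1,\dots,x_N)$ and let $F=(f_1,\dots,f_N)$ be a polynomial vector field. We write $\xx(t;v)$ for the solution of $\dot\xx=F(\xx)$ with $\xx(0)=v$. For a polynomial $p$, the function $p(t;v)=p(\xx(t;v))$ is analytic in $t$. Put $\lie(p)=\sum_i f_i\,\partial p/\partial x_i$ and $p^{(j)}=\lie^j(p)$. The $j$-th derivative of $p(t;v)$ at $t=0$ is $p^{(j)}(v)$. Hence the complex variety
\[
Z_m(F,p)=\{v\in\Cx^N : p^{(j)}(v)=0\text{ for }0\le j<m\}
\]
consists of the points where $p(t;v)$ has order at least $m$. For real $v$, we let $\sg_{F,p}(v)\in\{-1,0,1\}$ be the sign of $p(t;v)$ for all small $t>0$. It is $0$ exactly when $p(t;v)$ vanishes identically. Throughout, $\|\cdot\|$ is the largest modulus of a coordinate, and $B(v,r)$ is the corresponding closed ball in $\Cx^N$.

We use Gabrielov's multiplicity estimate in the following weakened form. The case $F(v)=0$, which is excluded in \cite{Gab}, is trivial.

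\begin{lemma}[Gabrielov \cite{Gab}]\label{lem:gab}
Let $p$ and $F$ have degree at most $d$, where $d\ge N$. If $p(t;v)$ is not identically zero, its order at $t=0$ is at most $N(2Nd)^{2N}$.
\end{lemma}

\begin{example}
Take $\dot x_1=1$ and $\dot x_{i+1}=x_i^2$ for $i<N$. Starting from the origin, $x_i(t)$ is a positive multiple of $t^{2^i-1}$. The assertion $\{0\}\impl[F]\,\{x_N=0\}$ is false, but all Lie derivatives of $x_N$ of order below $2^N-1$ vanish at the origin.
\end{example}

\paragraph{Encoding and complexity classes}
Input polynomials have integer coefficients and are given by division-free arithmetic circuits. This covers dense and sparse encodings. Rational coefficients in those encodings can be cleared, which for $F$ only rescales time. Semialgebraic sets are given by quantifier-free formulas, and a real variety $\var(P)$ by a finite set $P$ of polynomials. The number of variables is part of the input.

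We need two elementary facts about size. The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients.
\begin{enumerate}
\item[(E1)] Circuits for $q^{(0)},\dots,q^{(N)}$ can be built in polynomial time from circuits for $F$ and $q$. Indeed, for $j=0,\dots,N$ in turn, compute $h^{(j)}$ for every gate $h$, using linearity, the Leibniz formula and $x_i^{(j)}=f_i^{(j-1)}$ for $j\ge1$.
\item[(E2)] For $j\le m$, the degree and the logarithm of the weight of $q^{(j)}$ are at most $2^{s}$, where $s$ is polynomial in $\log m$ and in the sizes of $F$ and $q$. Indeed, this holds for $F$ and $q$ themselves. Applying $\lie$ to $h$ adds at most $\deg F$ to the degree, and multiplies the weight by at most $\deg h$ times the largest weight of an $f_i$.
\end{enumerate}

The classes $\ER$, $\AR$ and $\EAR$ consist of the problems that reduce in polynomial time to the truth over $\R$ of prenex sentences with the indicated quantifier blocks. Deciding whether an integer polynomial has a real zero is $\ER$-complete \cite{BCSS,SS17}. Circuits can be removed from an existential formula by adding one variable for each gate. In particular, powers with binary exponents may be used freely in such formulas.

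\paragraph{Infinitesimals and large numbers}
For a field $C$ of characteristic $0$, let $C\langle\eps\rangle=\bigcup_n C((\eps^{1/n}))$ be the field of Puiseux series. Let $\nu(z)$ be the order of $z$ in $\eps$. If $\nu(z)\ge0$, we write $\bar z$ for the constant term of $z$. If $C$ is algebraically closed, so is $C\langle\eps\rangle$. If $C$ is real closed, so is $C\langle\eps\rangle$, with $\eps$ positive and smaller than every positive element of $C$.

Let $\Phi(\lambda,w_0,\dots,w_r)$ be a formula of real arithmetic, and fix a real value of the parameter tuple $\lambda$. We say that $\Phi$ \emph{holds at infinity} if it is true for all sufficiently large $w_0$, for all $w_1$ sufficiently large in terms of $w_0$, and so on. The next lemma is a standard consequence of effective quantifier elimination. It is proved in Appendix \ref{app:large}.

\begin{lemma}[large numbers]\label{lem:large}
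There is an absolute integer constant $\alpha$ with the following property. Let $s\ge2$. Suppose that $\Phi$ has at most two quantifier blocks, at most $s$ variables in all, and at most $2^s$ integer polynomials, whose degrees and coefficient bit lengths are at most $2^s$. Put $K=2^{s^\alpha}$ and fix a real $\lambda$.
\begin{itemize}
\item[(a)] $\Phi$ holds at infinity if and only if it is true in a real closed extension of $\R(w_0,\dots,w_r)$, ordered so that each indeterminate $w_l$ exceeds all elements of $\R(w_0,\dots,w_{l-1})$.
\item[(b)] If $\Phi$ holds at infinity, then $\Phi(\lambda,W,W^K,\dots,W^{K^r})$ is true for all sufficiently large real $W$. If there are no parameters $\lambda$, it is true for all $W\ge2^K$.
\end{itemize}
\end{lemma}

We shall apply this lemma to exponentially long formulas. They are never written down. Our algorithms only need the bound $s$, which will be polynomial in the input size.

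\section{Safety assertions, invariants and germ sentences}\label{sec:prob}
For real varieties $\psi$ and $\phi$, the assertion $\psi\impl[F]\,\phi$ is \emph{valid} if $\xx(t;v)\in\phi$ for all $v\in\psi$ and all $t$ in the interval of definition. Let $\phi=\var(\{p_1,\dots,p_r\})$ and $p=\sum_i p_i^2$. The \emph{weakest precondition} of $\phi$ is the variety
\begin{equation}\label{eq:wp}
\psi_\phi=\{v\in\R^N:\sg_{F,p}(v)=0\},
\end{equation}
and the assertion is valid exactly when $\psi\subseteq\psi_\phi$.

\begin{problem}[algebraic safety]\label{pb:safe}
Given $F$, $\psi$ and $\phi$, decide whether $\psi\impl[F]\,\phi$ is valid.
\end{problem}

As in \cite{Bor}, let $I_\psi$ be the ideal of real polynomials that vanish on all trajectories from $\psi$. A \emph{template} is a family $\pi[\lambda]=\lambda_1h_1+\dots+\lambda_nh_n$, where the $h_i$ are given polynomials and $\lambda\in\R^n$. The strongest postcondition relativized to $\pi$ is described by the vector space
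\[
V=\{\lambda\in\R^n:\pi[\lambda]\in I_\psi\}.
\]

\begin{problem}[conservation laws in a template]\label{pb:templ}
Given $F$, $\psi$, $\pi$ and $1\le k\le n$, decide whether $\dim V\ge k$.
\end{problem}

A set $S\subseteq\R^N$ is \emph{invariant} if $\xx(t;v)\in S$ for all $v\in S$ and all $t\ge0$ at which the solution exists.

\begin{problem}[semialgebraic invariance]\label{pb:inv}
Given $F$ and a semialgebraic set $S$, decide whether $S$ is invariant.
\end{problem}

\begin{problem}[invariant synthesis]\label{pb:syn}
Given $F$, semialgebraic sets $X_0$ and $X_U$, and a quantifier-free formula $S(\lambda,\xx)$, decide whether for some real $\lambda$ the set $S_\lambda=\{v:S(\lambda,v)\}$ is invariant, contains $X_0$ and avoids $X_U$.
\end{problem}

We shall express all four problems in one language.

\begin{definition}[germ sentence]
A \emph{germ sentence} is a prenex sentence over $\R$, with at least one quantifier, whose atoms have the form $h=0$, $h>0$ or $\sg_{F,p}(y)=\sigma$. Here $h$ is a polynomial, $y$ is a tuple of variables and integer constants, and $\sigma\in\{-1,0,1\}$. Each atom of the last kind comes with its own $F$ and $p$, which are part of the input.
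\end{definition}

Coefficients of $F$ and $p$ may depend on quantified variables: it suffices to adjoin these to the state, with derivative zero.

\section{Vanishing orders from $N$ Lie derivatives}\label{sec:thick}

\paragraph{The construction}
Fix $F$ and $q$ with integer coefficients in $N$ variables, and an integer $m>N$. Write $Z_m=Z_m(F,q)$. Introduce the rescaled derivatives
\[
u_j(\xx,\eps)=q^{(j)}(\xx)/\eps^{m-j}\qquad(0\le j\le m),
\]
and, for $\eps>0$, the set
\[
T_\eps=\{z\in\Cx^N:|u_j(z,\eps)|\le1\text{ for }0\le j\le N\}.
\]
A \emph{chart} is an $N$-tuple $g$ of functions taken from the set
\[
H=\{x_1,\dots,x_N,u_0,\dots,u_{N-1}\}.
\]
Note that $u_N$ is bounded on $T_\eps$ but is not allowed in a chart. The reason lies in the derivation $\delta=\eps\lie$, which satisfies
\begin{equation}\label{eq:delta}
\delta\eps=0,\qquad \delta x_i=\eps f_i,\qquad \delta u_j=u_{j+1}\quad(j<m).
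\end{equation}
Thus $\delta$ sends every function in $H$ to a function that stays bounded on bounded parts of $T_\eps$ as $\eps\to0$.

\begin{definition}[thick point]
A point $v\in\Cx^N$ is \emph{thick} if for every $r>0$ there are a chart $g$ and a nonempty open set $O\subseteq\Cx^N$ such that, for all sufficiently small $\eps>0$,
\[
O\subseteq\{g(z,\eps):z\in T_\eps\cap B(v,r)\}.
\]
\end{definition}

\begin{example}
Let $N=2$, $F=(1,0)$ and $q=y-x^\mu$, with $\mu\ge3$. The origin belongs to $Z_m$ exactly when $m\le\mu$. The values of $q,q^{(1)},q^{(2)}$ at the origin are zero in every case.

For $m=\mu$, put $x=\eps\xi$ and $y=\eps^m(\xi^m+\zeta)$. Then $u_0=\zeta$, $u_1=-m\xi^{m-1}$ and $u_2=-m(m-1)\xi^{m-2}$. As $\xi$ and $\zeta$ range over small discs, the chart $(u_0,u_1)$ covers a fixed neighbourhood of $0$. So the origin is thick.

For $m>\mu$, the bound on $u_2$ forces $x/\eps\to0$ on $T_\eps$. Then $x$, $y$ and $u_1=u_2x/((\mu-1)\eps)$ all tend to $0$ uniformly. Only $u_0$ remains free, and no point is thick.
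\end{example}

\paragraph{Results}
We show that thickness characterizes $Z_m$ in general. The first lemma rests on a simple observation: once some derivative of an element is algebraic over the preceding ones, so are all later derivatives.

\begin{lemma}\label{lem:complete}
Every point of $Z_m$ is thick.
\end{lemma}
\begin{proof}
Let $v\in Z_m$ and $r>0$. Treat $\eps$ as an indeterminate and consider the domain
\[
A=\Cx[\xx,\eps,u_0,\dots,u_{m-1}]\subseteq\Cx[\xx,\eps,\eps^{-1}].
\]
It is the coordinate ring of an irreducible variety $X\subseteq\Cx^{N+1+m}$ of dimension $N+1$. The part of $X$ where $\eps\ne0$ is the graph of $(u_0,\dots,u_{m-1})$. Since $v\in Z_m$, this graph contains $(v,\eps,0)$ for all $\eps\ne0$. Hence $X$ contains the point $P=(v,0,0)$. Let $E$ be an irreducible component of $X\cap\{\eps=0\}$ through $P$. By Krull's principal ideal theorem, $\dim E=N$. Let $\mathfrak p$ be its prime ideal, which is minimal over $\eps A$.

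By \eqref{eq:delta}, and since $u_m=q^{(m)}\in A$, the derivation $\delta$ preserves $A$ and $\eps A$. It also preserves $\mathfrak p$, by a classical argument (see \cite{Sei}). Indeed, for $h\in\mathfrak p$, minimality gives $a\notin\mathfrak p$ and $n\ge1$ with $ah^n\in\eps A$. Then $\delta^n(ah^n)$ lies in $\eps A\subseteq\mathfrak p$, and is congruent to $n!\,a(\delta h)^n$ modulo $h$. So $\delta h\in\mathfrak p$.

Thus $\delta$ induces a derivation of the function field $\LL$ of $E$. It vanishes on the subfield $\LL_0$ generated over $\Cx$ by the $x_i$, because $\eps=0$ on $E$. Working in $\LL$, let $k$ be least such that $u_k$ is algebraic over $\LL_1=\LL_0(u_0,\dots,u_{k-1})$. We have $k\le N$, since $\LL$ has transcendence degree $N$. Let $\LL_2$ be the field of elements of $\LL$ that are algebraic over $\LL_1$. By \eqref{eq:delta}, $\delta(\LL_1)\subseteq\LL_2$. Differentiating minimal polynomials gives $\delta(\LL_2)\subseteq\LL_2$. Since $u_0\in\LL_2$, every $u_j$ lies in $\LL_2$, and so $\LL_2=\LL$. Consequently $u_0,\dots,u_{k-1}$, together with a transcendence basis of $\LL_0$ chosen among the $x_i$, form a transcendence basis of $\LL$. This basis is a chart $g$, and the map $g:E\to\Cx^N$ is generically finite.

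Let $U$ be the neighbourhood of $P$ in $X$ given by $\|\xx-v\|<r$ and $|u_j|<1$ for $j\le N$. Nonempty Zariski open subsets of $E$ are dense in the Euclidean topology. So there is $P'\in U\cap E$ that lies on no other component of $X\cap\{\eps=0\}$ and is isolated in its fibre of $g|_E$. Then $P'$ is isolated in its fibre of the map
\[
(g,\eps):X\to\Cx^{N+1}.
\]
A regular map from an irreducible affine variety of dimension $n$ to $\Cx^n$ is open, in the Euclidean topology, at every point isolated in its fibre \cite[(3.10)]{Mum}. Hence the image of $U$ contains $O\times\{|\eps|<\eps_0\}$, for some open $O\ni g(P')$ and some $\eps_0>0$. For real $\eps>0$, the $\xx$-component of a point of $U$ lies in $T_\eps\cap B(v,r)$. So $v$ is thick.
\end{proof}

The second lemma says that, at a sufficiently generic point, the bounds on $u_0,\dots,u_N$ propagate to all higher derivatives.

\begin{lemma}\label{lem:sound}
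Let $C$ be a field of characteristic $0$ and let $z\in C\langle\eps\rangle^N$. Suppose that
\begin{itemize}
\item[(i)] $\nu(z_i)\ge0$ for all $i$, and $\nu(u_j(z,\eps))\ge0$ for $0\le j\le N$;
\item[(ii)] for some chart $g$, the constant terms of the $N$ entries of $g(z,\eps)$ are algebraically independent over $\Q$.
\end{itemize}
Then $q^{(j)}(\bar z)=0$ for all $j<m$.
\end{lemma}
\begin{proof}
Put $\gamma=g(z,\eps)$. A nonzero polynomial $Q\in\Q[e,Y_1,\dots,Y_N]$ can be written as $e^aQ_0$, with $Q_0(0,Y)\ne0$. By (ii), $\nu(Q(\eps,\gamma))=a$. So $\eps,\gamma_1,\dots,\gamma_N$ are algebraically independent, and $\nu$ restricts to the $\eps$-adic valuation on the rational function field $\LL_1=\Q(\gamma)(\eps)$.

The field $\LL=\Q(z,\eps)$ contains $\LL_1$ and has $N+1$ generators. These generators are therefore algebraically independent, and $\LL/\LL_1$ is finite. In particular, $\delta\eps=0$ and $\delta z_i=\eps f_i(z)$ define a derivation $\delta$ of $\LL$. By \eqref{eq:delta} and (i),
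\begin{equation}\label{eq:bounded}
\nu(\delta\gamma_l)\ge0\qquad(1\le l\le N).
\end{equation}

Let $\Omega$ be an algebraic closure of $\Q(\gamma)$. Every extension of a valuation to a finite field extension is induced by an embedding into the algebraic closure of the completion \cite[Ch.~II, (8.1)]{Neu}. The completion of $\LL_1$ is $\Q(\gamma)((\eps))$, and $\Omega\langle\eps\rangle$ is an algebraically closed field containing it. We may thus regard $\LL$ as a subfield of $\Omega\langle\eps\rangle$, in such a way that the $\gamma_l$ are constant series and $\nu$ is still the order in $\eps$.

Extend $\partial/\partial\gamma_l$ from $\Q(\gamma)$ to $\Omega$, and let it act on $\Omega\langle\eps\rangle$ coefficient by coefficient. This gives a derivation $\partial_l$ that does not lower the order. The maps $\delta$ and $\sum_l(\delta\gamma_l)\,\partial_l$ are derivations from $\LL$ to $\Omega\langle\eps\rangle$. They agree on $\eps$ and $\gamma$, hence on $\LL_1$, hence on its separable algebraic extension $\LL$. By \eqref{eq:bounded}, it follows that $\nu(\delta h)\ge\nu(h)$ for all $h\in\LL$.

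Apply this repeatedly to $q(z)$, which has order at least $m$ by (i). Since $\delta^j(q(z))=\eps^jq^{(j)}(z)$, we get $\nu(q^{(j)}(z))\ge m-j$. For $j<m$ this is positive, so the constant term $q^{(j)}(\bar z)$ is zero.
\end{proof}

\begin{theorem}[$N$ derivatives suffice]\label{th:thick}
Let $F$ and $q$ have integer coefficients and let $m>N$. A point belongs to $Z_m(F,q)$ if and only if it is thick.
\end{theorem}
\begin{proof}
One direction is Lemma \ref{lem:complete}. Conversely, let $v$ be thick. Given $r>0$, take $g$ and $O$ as in the definition, and choose $\gamma\in O$ with algebraically independent coordinates. The system
\[
z\in T_\eps\cap B(v,r),\qquad g(z,\eps)=\gamma
\]
is solvable for all small real $\eps>0$. By the Tarski--Seidenberg transfer principle, applied to real and imaginary parts, it has a solution in $\Cx\langle\eps\rangle^N$. Lemma \ref{lem:sound} gives $\bar z\in Z_m\cap B(v,r)$. Since $r$ is arbitrary and $Z_m$ is closed, $v\in Z_m$.
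\end{proof}

\section{Computational aspects}\label{sec:comp}

\subsection{A certificate of polynomial size}
Thickness involves an open set and a limit. We replace the open set by $N+1$ points with prescribed differences, and the limit by one very small value of $\eps$.

Put $J=N(N+1)$. Given positive numbers $w=(w_0,\dots,w_{J+1})$, let $\eps=1/w_{J+1}$. Let $\eta_0,\dots,\eta_N\in\R^N$ be the vectors whose $J$ entries are, in order, $1/w_1,\dots,1/w_J$.

\begin{definition}[witness]
A \emph{$w$-witness} is a list of points $z_0,\dots,z_N\in T_\eps\cap B(0,w_0)$ such that, for some chart $g$ and some $b\in\Cx^N$,
\[
g(z_i,\eps)=b+\eta_i\qquad(0\le i\le N).
\]
\end{definition}

\begin{lemma}\label{lem:witness}
From $F$, $q$ and $m>N$ in binary, one can compute in polynomial time an integer $K$, in binary, with the following property. If $W\ge2^K$ and $w_l=W^{K^l}$ for $0\le l\le J+1$, then every $w$-witness contains a point within distance $1/W$ of $Z_m$.
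\end{lemma}
\begin{proof}
Let $\Phi(w)$ state that for every $w$-witness there are $i$ and $a\in Z_m$ with $\|z_i-a\|\le1/w_0$. After separating real and imaginary parts and clearing denominators, this is a $\forall\exists$ formula in polynomially many variables. By (E2), it meets the size conditions of Lemma \ref{lem:large}, with $s$ polynomial in the input size. It suffices to show that $\Phi$ holds at infinity.

Let $R$ be the real closure of $\R(w_0,\dots,w_J)$, ordered as in Lemma \ref{lem:large}(a), and let $C=R[\sqrt{-1}]$. We verify $\Phi$ in $R\langle\eps\rangle$, with $w_{J+1}=1/\eps$. Take a witness with coordinates in $C\langle\eps\rangle$. Its defining bounds show that each $z_i$ satisfies condition (i) of Lemma \ref{lem:sound}. The entries of $b=g(z_0,\eps)-\eta_0$ then have nonnegative order, and the constant term of $g(z_i,\eps)$ is $\bar b+\eta_i$.

Suppose that each of the $N+1$ vectors $\bar b+\eta_i$ has algebraically dependent entries over $\Q$. These vectors and $\bar b$ would then generate a field of transcendence degree at most
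\[
(N+1)(N-1)+N=J-1.
\]
But this field contains $w_1,\dots,w_J$, which are algebraically independent. So some $z_i$ also satisfies condition (ii). By Lemma \ref{lem:sound}, $a=\bar z_i$ satisfies the equations of $Z_m$. Finally, $\|z_i-a\|$ is smaller than every positive element of $R$, and in particular than $1/w_0$.
\end{proof}

\begin{theorem}[the $\near$ certificate]\label{th:near}
Given $F$, $q$ and $m>N$ in binary, one can construct in polynomial time an existential formula $\near(y,\rho)$ of real arithmetic such that, for all $y\in\R^N$ and $\rho>0$:
\begin{itemize}
\item[(a)] if $y\in Z_m(F,q)$, then $\near(y,\rho)$ holds;
\item[(b)] if $\near(y,\rho)$ holds, then $B(y,\rho)$ meets $Z_m(F,q)$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $K$ from Lemma \ref{lem:witness}. The formula says that there are a number $W$, with $W\ge2^K$ and $W\rho\ge2$, and a $w$-witness contained in $B(y,\rho/2)$, where $w_l=W^{K^l}$.

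All exponents have polynomially many bits. The only Lie derivatives that occur are $q^{(0)},\dots,q^{(N)}$, and they have small circuits by (E1). The choice of a chart is expressed by
\[
\bigwedge_{l=1}^N\ \bigvee_{h\in H}\ \bigwedge_{i=0}^N\ h(z_i,\eps)=b_l+(\eta_i)_l .
\]
Quotients are represented by new variables, and complex numbers by pairs of reals. So the construction takes polynomial time.

For (a), apply Lemma \ref{lem:complete} with $r=\rho/2$, and choose $b\in O$. For large $W$, all points $b+\eta_i$ lie in $O$, the number $\eps$ is small enough, and $B(y,\rho/2)\subseteq B(0,W)$. The required points $z_i$ then exist. For (b), Lemma \ref{lem:witness} puts some $z_i$ within distance $1/W\le\rho/2$ of $Z_m$.
\end{proof}

\subsection{From orders to signs}
Theorem \ref{th:near} certifies vanishing. To certify that a function does \emph{not} vanish, we guess its leading term and certify that the remainder has higher order. The guess is stored in auxiliary variables.

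Given $F$ and $p$ in $N$ variables, choose $\ell$, polynomial in the input size, such that $M=2^\ell-1$ is at least the bound of Lemma \ref{lem:gab} and at least $N+\ell+2$. Extend $F$ to a field $\hat F$ by adding a clock $\tau$, with $\dot\tau=1$, and variables $\beta_0,\dots,\beta_{\ell-1},c$ with derivative zero. Put
\begin{equation}\label{eq:q}
q=p\cdot\prod_{i=0}^{\ell-1}\bigl(1-\beta_i+\beta_i\tau^{2^i}\bigr)-c\,\tau^M,\qquad \hat Z=Z_{M+1}(\hat F,q).
\end{equation}
The polynomial $q$ has a small circuit, and $M+1$ exceeds the number of variables of $\hat F$. So Theorem \ref{th:near} applies to $\hat Z$.

\begin{lemma}\label{lem:sign}
Let $v\in\R^N$. Then $\sg_{F,p}(v)=0$ if and only if $(v,0,0,0)\in\hat Z$. For $\sigma=\pm1$, we have $\sg_{F,p}(v)=\sigma$ if and only if $(v,0,\beta,c)\in\hat Z$ for some $\beta\in\{0,1\}^\ell$ and some real $c$ with $\sigma c>0$.
\end{lemma}
\begin{proof}
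For $\beta\in\{0,1\}^\ell$, the number $n=\sum_i\beta_i2^i$ ranges over $0,\dots,M$. Along the trajectory from $(v,0,\beta,c)$, the polynomial $q$ equals $t^np(t;v)-ct^M$. So this point lies in $\hat Z$ exactly when
\[
p(t;v)=ct^{M-n}+O(t^{M-n+1}).
\]
By Lemma \ref{lem:gab}, $p(t;v)$ is either identically zero or of order at most $M$. Both claims follow.
\end{proof}

\subsection{Eliminating the differential equations}
It remains to remove the tolerance $\rho$. This gives our main result.

\begin{theorem}[elimination of germ atoms]\label{th:main}
There is a polynomial time algorithm that translates any germ sentence into a prenex sentence of real arithmetic with the same truth value, the same number of quantifier blocks and the same first quantifier.
\end{theorem}
\begin{proof}
We may assume that the innermost block is existential. Otherwise we negate, translate and negate again. Write the innermost part as $\exists y\,\Theta(\lambda,y)$, where $\lambda$ collects the variables of the outer blocks.

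The negation of any atom is a disjunction of atoms, so we may assume that $\Theta$ uses only $\wedge$ and $\vee$. Replace each germ atom by the condition of Lemma \ref{lem:sign}, with fresh variables $\beta,c$, and add those variables to $y$. Now $\Theta$ is a positive combination of atoms $h=0$, $h>0$ and $\xi\in\hat Z$. Here $\xi$ is a tuple of variables and constants, and the set $\hat Z$ depends on the atom.

For $w>0$ and $\rho\ge0$, define $\Theta_{w,\rho}$ from $\Theta$ as follows:
\begin{itemize}
\item add the conjunct $\|y\|\le w$;
\item replace each atom $h>0$ by $wh\ge1$;
\item replace each atom $\xi\in\hat Z$ by the statement that $B(\xi,\rho)$ meets $\hat Z$.
\end{itemize}
Consider the formula
\[
\Phi(\lambda,w_0,w_1):\qquad
\bigl(\exists y\,\Theta\ \Rightarrow\ \exists y\,\Theta_{w_0,0}\bigr)\ \wedge\
\bigl(\exists y\,\Theta_{w_0,1/w_1}\ \Rightarrow\ \exists y\,\Theta\bigr).
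\]
We claim that $\Phi$ holds at infinity for each real $\lambda$. If $\Theta$ has a solution $y$, that same $y$ satisfies $\Theta_{w_0,0}$ for all large $w_0$, and the claim follows. Suppose that $\Theta$ has no solution, and fix $w_0>0$. The solution sets of $\Theta_{w_0,\rho}$ are compact and shrink as $\rho\downarrow0$. Since each $\hat Z$ is closed, their intersection is the solution set of $\Theta_{w_0,0}$, which is empty. So they are empty for all small $\rho$, and the claim follows again.

As a Boolean combination of existential formulas, $\Phi$ has a prenex form with two blocks. By (E2), Lemma \ref{lem:large} applies with $s$ polynomial in the input size. Let $K$ be the resulting integer. Define $\Theta^*_W$ like $\Theta_{W,W^{-K}}$, except that each atom $\xi\in\hat Z$ is replaced by the corresponding formula $\near(\xi,W^{-K})$. Then $\exists y\,\Theta^*_W$ can be written in polynomial time as an existential formula with free variables $\lambda,W$. Whenever $\Phi(\lambda,W,W^K)$ holds, Theorem \ref{th:near} gives
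\[
\exists y\,\Theta\ \Rightarrow\ \exists y\,\Theta_{W,0}\ \Rightarrow\ \exists y\,\Theta^*_W\ \Rightarrow\ \exists y\,\Theta_{W,W^{-K}}\ \Rightarrow\ \exists y\,\Theta .
\]
So $\exists y\,\Theta$ and $\exists y\,\Theta^*_W$ are equivalent for all such $W$.

If the sentence has one block, there are no parameters. By Lemma \ref{lem:large}(b) we may take $W=2^K$, and we are done. Otherwise, for each $\lambda$ the equivalence holds for all sufficiently large $W$. Hence $\exists y\,\Theta$ is equivalent, for every $\lambda$, to
\[
\forall W_0\ \exists W\ \bigl(W\ge1\ \wedge\ W\ge W_0\ \wedge\ \exists y\,\Theta^*_W\bigr).
\]
The quantifier $\forall W_0$ joins the preceding universal block, so no alternation is added.
\end{proof}

\section{Application to algebraic preconditions and postconditions}\label{sec:alg}

\begin{theorem}[complexity of algebraic safety]\label{th:safe}
Problems \ref{pb:safe} and \ref{pb:templ} are $\AR$-complete. If the precondition is a given rational point, Problem \ref{pb:safe} is in $\ER\cap\AR$.
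\end{theorem}
\begin{proof}
By \eqref{eq:wp}, safety is expressed by the universal germ sentence
\[
\forall v\,\bigl(v\in\psi\Rightarrow\sg_{F,p}(v)=0\bigr).
\]
If $\psi$ is one point, it is also expressed by $\exists v\,(v\in\psi\wedge\sg_{F,p}(v)=0)$. Theorem \ref{th:main} gives both upper bounds for Problem \ref{pb:safe}.

For Problem \ref{pb:templ}, put $r=n-k+1$. We claim that $\dim V<k$ if and only if there are $v_1,\dots,v_r\in\psi$ and $\lambda^1,\dots,\lambda^r\in\R^n$ such that, for each $i$ and all small $t>0$,
\begin{equation}\label{eq:flag}
t\,\pi[\lambda^i](t;v_i)^2-\sum_{l>i}\pi[\lambda^l](t;v_i)^2>0 .
\end{equation}
Condition \eqref{eq:flag} says that, along the trajectory from $v_i$, the order of $\pi[\lambda^i]$ is finite and smaller than that of every $\pi[\lambda^l]$ with $l>i$.

Suppose such data exist. Take a nontrivial linear combination of the $\lambda^l$, and let $i$ be the first index with a nonzero coefficient. The corresponding polynomial does not vanish along the trajectory from $v_i$. So the $\lambda^l$ are independent modulo $V$, and $\dim V\le n-r<k$.

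Conversely, suppose that $\dim V\le n-r$, and put $U_1=\R^n$. For $i\le r$, assume that $U_i\supseteq V$ has dimension $n-i+1$. Then $U_i\ne V$, so there is $v_i\in\psi$ along whose trajectory some element of $\pi[U_i]$ has finite order. Choose $\lambda^i\in U_i$ giving the least order. The elements of $U_i$ giving a larger order form a hyperplane $U_{i+1}$ of $U_i$, which contains $V$. This induction produces data satisfying \eqref{eq:flag}, and proves the claim.

After adjoining a clock and the $\lambda^l$ to the state, each condition \eqref{eq:flag} is a germ atom. So $\dim V<k$ is an existential germ sentence, and Problem \ref{pb:templ} is in $\AR$.

For hardness, let $\psi=\var(\{f\})$ and $F=0$. The polynomial $f$ has no real zero exactly when $\psi\impl[F]\,\var(\{1\})$ is valid. This is also equivalent to $\dim V\ge1$ for the template $\pi[\lambda]=\lambda_1$.
\end{proof}

Theorem \ref{th:main} concerns sentences. For the weakest precondition we can also keep the free variables, and obtain a formula that is exact at every real point.

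\begin{theorem}[weakest preconditions of polynomial size]\label{th:wp}
Given $F$ and a variety $\phi$, one can construct in polynomial time a universal formula of real arithmetic that defines $\psi_\phi$. Given $F$, $\psi$ and $\pi$, the same holds for the space $V$.
\end{theorem}
\begin{proof}
Let $p$ be as in \eqref{eq:wp}, and $q,\hat Z$ as in \eqref{eq:q}. By (E2), we can compute in binary an integer $D$ such that $q^{(M)}$ has degree at most $D$ and weight at most $2^D$. Write $y=(v,0,\beta,c)$, and consider the existential formula in $v$
\[
\exists\beta\in\{0,1\}^\ell\ \exists c,R,\rho:\quad
\|y\|\le R\ \wedge\ 0<\rho\le1\ \wedge\ \rho\,(4R+4)^D<|c|\ \wedge\ \near(y,\rho).
\]
We show that it defines the complement of $\psi_\phi$. If $v\notin\psi_\phi$, Lemma \ref{lem:sign} provides $\beta$ and $c\ne0$ with $y\in\hat Z$. By Theorem \ref{th:near}(a), the formula holds with $R=\|y\|$ and any sufficiently small $\rho$.

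Now suppose that the formula holds and $v\in\psi_\phi$. Along the trajectory from $y$ we have $q=-ct^M$, so $|q^{(M)}(y)|=M!\,|c|\ge|c|$. By Theorem \ref{th:near}(b), $q^{(M)}$ has a zero in $B(y,\rho)$. Comparing the two points monomial by monomial gives
\[
|q^{(M)}(y)|\le\rho\,D\,2^D(R+1)^D\le\rho\,(4R+4)^D<|c|,
\]
a contradiction.

For $V$, adjoin $\lambda$ to the state, and construct the universal formula $\chi(v,\lambda)$ for the weakest precondition of $\pi[\lambda]=0$. Then $V$ is defined by $\forall v\,(v\in\psi\Rightarrow\chi(v,\lambda))$.
\end{proof}

Safety under arbitrary switching reduces to Problem \ref{pb:safe}. The reduction is given in Appendix \ref{app:switch}.

\begin{corollary}[arbitrary switching]\label{cor:switch}
The following problem is $\AR$-complete. Given polynomial vector fields $F_1,\dots,F_r$ and varieties $\psi,\phi$, decide whether $\phi$ contains every path that starts in $\psi$ and consists of finitely many trajectory segments of the $F_i$.
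\end{corollary}

\section{Application to semialgebraic invariants}\label{sec:semi}
Let $S$ be defined by a Boolean combination of sign conditions on polynomials $p_i$. Define $S^+$ by replacing the sign of each $p_i(v)$ with $\sg_{F,p_i}(v)$, and define $S^-$ in the same way from $-F$. These are the sets of states whose trajectory lies in $S$ just after, and just before, time $0$. Liu, Zhan and Zhao \cite{LZZ} proved that
\begin{equation}\label{eq:lzz}
S\text{ is invariant}\quad\Longleftrightarrow\quad S^-\subseteq S\subseteq S^+ .
\end{equation}
See also \cite[Section~3]{GS}. No smoothness, closedness or boundedness of $S$ is required.

\begin{theorem}[complexity of invariance and synthesis]\label{th:semi}
Problem \ref{pb:inv} is $\AR$-complete, and Problem \ref{pb:syn} is $\EAR$-complete.
\end{theorem}
\begin{proof}
The right side of \eqref{eq:lzz} is a universal germ sentence of polynomial size. With $\lambda$ adjoined to the state, Problem \ref{pb:syn} asks for $\lambda$ such that
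\[
S_\lambda^-\subseteq S_\lambda\subseteq S_\lambda^+,\qquad X_0\subseteq S_\lambda,\qquad S_\lambda\cap X_U=\emptyset .
\]
This is an $\exists\forall$ germ sentence. Theorem \ref{th:main} gives both upper bounds.

For the field $\dot\xx=0$, $\dot y=1$, the set $\{f(\xx)=0,\ y=0\}$ is invariant exactly when $f$ has no real zero. So Problem \ref{pb:inv} is $\AR$-hard. For $F=0$, $X_0=\R^N$ and $X_U=\emptyset$, Problem \ref{pb:syn} asks whether the arbitrary sentence $\exists\lambda\,\forall\xx\,S(\lambda,\xx)$ is true. So it is $\EAR$-hard.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{One derivative and all derivatives}
It matters that the certificate concerns a whole initial segment of Taylor coefficients. Take $\dot\tau=1$ and $q=\prod_i(1+\tau^{a_i})$, with the $a_i$ in binary. Then $q^{(m)}(0)/m!$ counts the subsets of the $a_i$ with sum $m$. Computing a single Lie derivative of binary order is therefore $\#\mathrm P$-hard. Our proof never has to evaluate an arbitrary high derivative. It only certifies a coefficient when all earlier ones vanish.

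\paragraph{Classical complexity}
Canny \cite{Can} showed that $\ER\subseteq\mathrm{PSPACE}$. Recent preprints place $\ER$ \cite{Mei,OAI}, and also $\EAR$ \cite{OAI}, in the counting hierarchy. These bounds transfer to the corresponding problems above. By completeness, any further improvement for these problems is equivalent to an improvement for real arithmetic itself.

\paragraph{Limits of the results}
The formulas are short, but their witnesses can have doubly exponential magnitude. We have not implemented the translation, and we do not claim that it outperforms Gr\"obner basis methods on common benchmarks, where the ideal chains are usually short. Theorem \ref{th:wp} produces quantified formulas, whereas the algorithm of \cite{Bor} produces generators. Finally, Theorem \ref{th:semi} concerns proofs of safety by invariants of a given shape. It does not decide reachability between semialgebraic sets.

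\section{Conclusion, further and related work}\label{sec:concl}
We have shown that algebraic safety and semialgebraic invariance for polynomial ODEs admit complete verification conditions of polynomial size, and have determined the complexity of both problems. For a single rational initial state, we do not know whether the bound $\ER\cap\AR$ can be lowered to randomized polynomial time.

The safety, precondition and template problems are taken from Boreale \cite{Bor}, as is the systematic use of auxiliary constant variables. Complete criteria based on higher Lie derivatives are due to Liu, Zhan and Zhao \cite{LZZ} and to Ghorbal and Platzer \cite{GP}. Platzer and Tan \cite{PT} derive such criteria in differential dynamic logic, and Ghorbal and Sogokon \cite{GS} give improved procedures. All of these unfold derivatives until an ideal chain stabilizes. We keep the criterion \eqref{eq:lzz} and change the way its atoms are expressed.

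Building on \cite{NY}, Clemente \cite{Cle} obtains a 2-EXPTIME zero test for constructible differentially finite power series, and a 2-EXPSPACE zero test for weighted basic parallel processes. The univariate case of the first problem is the one-point case of Theorem \ref{th:safe}. The second problem is condition (i) of Appendix \ref{app:switch} at a rational point, so it lies in $\AR$.

The closest geometric antecedent of Theorem \ref{th:thick} is Gabrielov's work \cite{Gab}. He perturbs the polynomial and expresses a finite multiplicity as a sum of Euler characteristics of Milnor fibres, which are defined by about $N$ Lie derivatives. Binyamini \cite{Bin} refines this method. Their aim is to bound multiplicities, and we use such a bound in Lemma \ref{lem:sign}. Our rescaling instead gives a condition that can be witnessed by a few points, with nothing to count. The ring $A$ in Lemma \ref{lem:complete} is an extended Rees algebra, and the stability of its minimal primes over $\eps$ is classical \cite{Sei}.

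Two devices come from real complexity theory. Replacing a generic point by a short list of points, through a count of transcendence degrees, is the method of witness sequences \cite{BCSS,Koi}. Replacing infinitesimals by repeated squaring is standard in the study of $\ER$ and its hierarchy \cite{BC,SS17,SS24}, and has recently been used for approximate polynomial satisfiability \cite{BSTW}. To our knowledge, the characterization of vanishing orders by thickness, and the resulting polynomial time elimination of the differential equation, are new.

\appendix
\section{Proof of Lemma \ref{lem:large}}\label{app:large}
We use the following form of quantifier elimination \cite[Theorem~14.16]{BPR}. Consider a formula with quantifier blocks of sizes $k_1,\dots,k_\omega$ and with $l$ free variables. Suppose its integer polynomials have degree at most $d\ge2$ and coefficient bit length at most $b$. Over every real closed field, it is equivalent to one quantifier-free formula whose integer polynomials have degree at most $d^{O(k_1)\cdots O(k_\omega)}$ and coefficient bit length at most $b\,d^{O(k_1)\cdots O(k_\omega)O(l)}$.

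For a suitable absolute $\alpha$, the formula $\Phi$ is thus equivalent to a Boolean combination of sign conditions on polynomials $Q(\lambda,w_0,\dots,w_r)$ of degree less than $K$ and weight less than $2^K$. Fix $\lambda$, and order the monomials in $w$ lexicographically, with $w_r$ most significant. Let $\sigma_Q$ be the sign of the leading coefficient of $Q(\lambda,\cdot)$, or $0$ if this polynomial vanishes. When $w_0,w_1,\dots$ are taken large in succession, $Q$ has sign $\sigma_Q$. It has the same sign in the ordered field of part (a). This proves (a).

The substitution $w_l=W^{K^l}$ sends $\prod_l w_l^{e_l}$ to $W^{\sum_l e_lK^l}$. Since all $e_l<K$, distinct monomials go to distinct powers of $W$, in the same order. So $Q$ again has sign $\sigma_Q$ for large $W$. If there are no parameters, the substituted polynomial has integer coefficients and weight less than $2^K$. Its leading term then dominates the sum of the others for every $W\ge2^K$. This proves (b). \qed

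\section{Proof of Corollary \ref{cor:switch}}\label{app:switch}
Hardness follows from the case $r=1$. For the upper bound, write $\phi=\var(\{p\})$. Let $n=r(N+1)$, and let $G_1,\dots,G_n$ be the list $F_1,\dots,F_r$ repeated $N+1$ times. Consider the single polynomial system
\begin{equation}\label{eq:ctrl}
\dot\xx=\sum_{k=1}^n a_kG_k(\xx),\qquad \dot a_k=-\kappa_ka_k,\qquad\dot\kappa_k=0 .
\end{equation}
Fix $v\in\R^N$. Let $\Gamma_k(s_1,\dots,s_k)$ be the point reached from $v$ by following $G_1$ for time $s_1$, then $G_2$ for time $s_2$, and so on. This map is analytic near $0$. We show that the following conditions are equivalent.
\begin{itemize}
\item[(i)] $p$ and all its iterated Lie derivatives along $F_1,\dots,F_r$ vanish at $v$.
\item[(ii)] $p$ vanishes on all switched paths from $v$.
\item[(iii)] $p$ vanishes on all trajectories of \eqref{eq:ctrl} with $\xx(0)=v$.
\item[(iv)] $p(\Gamma_n(s))=0$ for all small $s\ge0$.
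\end{itemize}
The equivalence of (ii) and (iii) reduces the problem to Problem \ref{pb:safe} for \eqref{eq:ctrl}, with precondition $\psi\times\R^{2n}$.

Assume (i). The polynomials in (i) generate an ideal that is stable under each of the Lie derivatives. Its zero set is therefore invariant under each $F_i$, which gives (ii). Every Lie derivative of $p$ along \eqref{eq:ctrl} is a polynomial combination of the same generators, which gives (iii). Clearly (ii) implies (iv).

Assume (iii), and fix a small $s\ge0$. For large $\kappa$, take $\kappa_k=\kappa^{2(n-k)+1}$ and $a_k(t)=s_k\kappa_ke^{-\kappa_kt}$. The intervals $I_k=[1/(\kappa\kappa_k),\kappa/\kappa_k]$ are consecutive, and $I_n$ ends at $1$. The integral of $a_k$ over $[0,\infty)$ is $s_k$. Its integral over $I_k$ is $s_k'=s_k(e^{-1/\kappa}-e^{-\kappa})$, which tends to $s_k$. If each $a_k$ is replaced by zero outside $I_k$, the state at time $1$ becomes $\Gamma_n(s')$. Since $\sum_ks_k$ is small, both solutions stay in a fixed ball up to time $1$. By Gronwall's inequality they differ by $O(\sum_k(s_k-s_k'))$, uniformly in $\kappa$. Letting $\kappa\to\infty$ gives (iv).

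Finally, assume (iv). Let $\mathfrak p_k$ be the ideal of all $h\in\R[\xx]$ for which the germ of $h\circ\Gamma_k$ at $0$ is zero, with $\Gamma_0=v$. These ideals are prime, they form a descending chain, and $p\in\mathfrak p_n$ by analyticity. Such a chain has at most $N$ strict steps. So there is a round $F_1,\dots,F_r$ with no strict step, throughout which the ideal equals some $\mathfrak p$. Differentiating in $s_k$ at $0$ shows that the Lie derivative along $G_k$ maps $\mathfrak p_k$ into $\mathfrak p_{k-1}$. Thus $\mathfrak p$ is stable under the Lie derivatives along all the $F_i$. It contains $p$ and vanishes at $v$, which gives (i). \qed

\end{document}
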